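\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sequence Reconstruction from Random Reads:\\ A Lower Bound for All Pairwise-Distance Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A codeword from a binary code of length $n$ and minimum distance $d$ is read several times, each time with at most $t$ substitutions. Wang, Yaakobi, and Zhang showed that a large sum of pairwise distances among the reads certifies unique reconstruction. We ask how much can be gained from any other function of the pairwise distances when the reads are uniformly random in the error ball. Let $p=t/n$ be bounded by a constant below $1/2$, let $m^*=4t(1-p)/(d(1-2p)^2)$, and assume $t^2\ge n(d+\ln^6 n)\ln^3 n$. We prove that, with high probability, $\min\{(1-\varepsilon)m^*,\,t/\ln^6 n\}$ random reads have exactly the same pairwise distances as some words lying in the error balls of two different codewords. Hence no condition on the distances can certify them. If in addition $d/\ln^6 n\to\infty$, the bound is sharp: the distance sum succeeds with $(1+\varepsilon)m^*$ reads, so it is asymptotically optimal among all such conditions, even though $O(\ln n)$ reads already determine the codeword.
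\end{abstract}

\section{Introduction}

In the \emph{sequence reconstruction problem} of Levenshtein~\cite{Lev}, a decoder receives several noisy reads of one codeword $\x$ and has to identify $\x$. For the binary channel with at most $t$ substitutions, Levenshtein found the number of distinct reads which is enough in the worst case, and decoders for this setting were developed in~\cite{YB,AY}. This number is very large, while a typical set of reads determines $\x$ much earlier. A decoder which wants to stop early, and never to be wrong, needs a condition which it can check on the reads at hand.

Wang, Yaakobi, and Zhang~\cite{WYZ} proposed to base such conditions on the pairwise distances among the reads. They bounded the largest possible distance sum $D(n,m,t,d)$ of $m$ words in the intersection of two radius-$t$ balls whose centers are at distance $d$. Reads whose sum exceeds the relevant bounds fit only one codeword. For constant $t$ and $d$, they proved that three uniformly random reads trigger this condition with high probability. They also showed that the sum does not use all the information in the distances: a subset or a multiset of the reads may trigger the condition when the whole set does not. Finally, for three reads and no coding, they gave an equivalent condition for unique reconstruction in terms of the three distances, and they asked for further sufficient and equivalent conditions.

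In this paper, we study how far this approach can be pushed when $t$ grows with $n$. We allow any condition on the matrix of pairwise distances. The condition may depend on the code, and it need not be efficiently computable. Throughout, the reads are uniformly random, $p=t/n$ is bounded by a constant below $1/2$, and
\begin{equation}\label{eq:mstar}
m^*\triangleq\frac{4t(1-p)}{d(1-2p)^2}.
\end{equation}
Our results are as follows.
\begin{itemize}
\item Let $t^2\ge n(d+\ln^6 n)\ln^3 n$. Given up to $\min\{(1-\varepsilon)m^*,t/\ln^6 n\}$ random reads, we construct with high probability an \emph{ambiguous twin}: words of the same length, with exactly the same pairwise distances, which fit two codewords. Every condition based on the distances must therefore reject the reads. This is our main result.
\item If $p=o(d)$, the distance sum certifies $(1+\varepsilon)m^*$ random reads. Hence, in the range of the first item and for $d/\ln^6 n\to\infty$, no use of the distances improves the number of reads needed by the condition of~\cite{WYZ}, even in the leading constant.
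\item The three-read phenomenon ends abruptly. Let $t\sim n^a$ and $d\sim n^b$ with $0<b<a<1$. If $2a<1+b$, the distance sum certifies three random reads. If $2a>1+b$, the best distance condition needs $(4+o(1))n^{a-b}$ reads, although a constant number of reads still determines $\x$.
\end{itemize}
We also give four reads which show that the equivalent condition for three reads has no analogue for four reads in terms of distances.

We next discuss related work. Distances between reads were used for list reconstruction in~\cite{JLL}. Random reads with exactly $t$ errors were studied in~\cite{PRW}, and a stopping rule for majority decoding in that model was given in~\cite{PYRW}. These papers and~\cite{WYZ} analyze particular conditions on random or given reads, and we know of no earlier lower bound for all distance conditions on random reads. It is classical that a metric can have inequivalent embeddings in the hypercube~\cite{DL}. In the other direction, a sparse random binary matrix with sufficiently many rows can be recovered from its Gram matrix~\cite{CSTZ}. Binary matrices with prescribed inner products can be shown to exist by local limit theorems~\cite{dLL,KLP}, but in those works the length is a large power of the number of rows. Here the number of rows may be within a polylogarithmic factor of the row weight, the rows may be sparse, and the inner products are irregular, so we use a direct construction. It borrows randomized rounding~\cite{RT}, binary variables with linear conditional means~\cite{Qaq}, and the idea from iterative absorption~\cite{GKLO} of confining the remaining error to smaller and smaller sets.

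Section~\ref{sec:pre} gives the definitions and states the results. Section~\ref{sec:sum} analyzes the distance sum. The twin is constructed in Section~\ref{sec:con}, and Section~\ref{sec:ana} proves that the construction succeeds. Section~\ref{sec:dis} compares distance conditions with conditions on the reads themselves, and Section~\ref{sec:concl} lists open problems. The proofs of three probabilistic lemmas are in the appendix.

\section{Preliminaries and Main Results}\label{sec:pre}

Let $[n]=\{1,\dots,n\}$ and $\Sigma_2=\{0,1\}$. We write $d_H$ for the Hamming distance and $B_t(\x)$ for the Hamming ball of radius $t$ around $\x\in\Sigma_2^n$. Words are also regarded as real vectors. The all-one vector, the all-one matrix, and the identity matrix are $\one$, $J$, and $\Id$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. A set of coordinates used as a subscript denotes restriction to that set.

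Let $\C\subseteq\Sigma_2^n$ have minimum distance exactly $d$, and let $\x\in\C$. The parameters $t$ and $d$ depend on $n$, and $n\to\infty$. We always assume that $d\le 2t$ and that $p=t/n\le p_0$ for a fixed $p_0<1/2$. We also fix $\varepsilon\in(0,1)$. Implicit constants depend only on $p_0$ and $\varepsilon$. Put
$$L\triangleq\ln n,\qquad \mu\triangleq pt=t^2/n.$$
A probability is \emph{negligible} if it is at most $\exp(-\Omega(L^{3/2}))$. A union of polynomially many events of negligible probability has negligible probability. By \emph{random reads} we mean independent uniform elements $\z_1,\dots,\z_m$ of $B_t(\x)$.

\begin{definition}
A tuple of words is \emph{ambiguous} if it lies in $B_t(\boldsymbol c)\cap B_t(\boldsymbol c')$ for two distinct $\boldsymbol c,\boldsymbol c'\in\C$. A \emph{distance condition} is a set of $m\times m$ matrices which does not contain the distance matrix of any ambiguous $m$-tuple. Reads \emph{trigger} the condition if their distance matrix $(d_H(\z_i,\z_j))_{i,j}$ belongs to it.
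\end{definition}

Thus the distance conditions are exactly the sufficient conditions for unique reconstruction which depend only on pairwise distances. They include the existence of a triggering subset or a triggering multiset in the sense of~\cite{WYZ}.

\begin{definition}
A \emph{twin} of $(\z_1,\dots,\z_m)$ is a tuple $(\z'_1,\dots,\z'_m)$ of words in $\Sigma_2^n$ such that $d_H(\z'_i,\z'_j)=d_H(\z_i,\z_j)$ for all $i,j$.
\end{definition}

Reads which have an ambiguous twin trigger no distance condition. For $\C=\Sigma_2^n$ and three reads, the distances decide whether reconstruction is unique~\cite[Theorem~10]{WYZ}. For four reads they do not.

\begin{example}
Let $\C=\Sigma_2^5$ and $t=2$, and consider
$$Z=(11000,\,10100,\,01100,\,00010),\qquad Z'=(10000,\,01000,\,00100,\,00011).$$
In both tuples, the first three words are at distance $2$ from each other and at distance $3$ from the fourth. The tuple $Z'$ lies in $B_2(00000)\cap B_2(00010)$. Now let $Z\subseteq B_2(\y)$, and let $w$ be the weight of the first three bits of $\y$. One of the first three reads excludes $w=1$, and the fourth excludes $w=3$. If $w\in\{0,2\}$, these bits already differ twice from one of the first three reads, so $\y$ ends in $00$. The fourth read then excludes $w=2$. Hence $\y=00000$.
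\end{example}

A single example says nothing about the reads which a decoder usually sees. This leads to the following problem.

\begin{problem}
How many random reads are needed to trigger the best distance condition with high probability?
\end{problem}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Suppose that $t^2\ge n(d+L^6)L^3$ and
$$m\le\min\left\{(1-\varepsilon)m^*,\ t/L^6\right\}.$$
Then, except with negligible probability, $m$ random reads have an ambiguous twin. Consequently, they trigger any given distance condition only with negligible probability.
\end{theorem}

In this range, two reads coincide with negligible probability, so the theorem also holds for a uniformly chosen set of $m$ distinct reads. The matching upper bound uses only the sum $S\triangleq\sum_{i<j}d_H(\z_i,\z_j)$.

\begin{theorem}\label{thm:upper}
The inequality
\begin{equation}\label{eq:sum}
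S>m^2\left(t(1-p)-\tfrac14 d(1-2p)^2\right)
\end{equation}
is a distance condition. If $p=o(d)$ and $m\ge(1+\varepsilon)m^*$, then $m$ random reads trigger it with probability $1-o(1)$.

For $m=3$, the inequality $S>6t-d$ is a distance condition. If $t^2=o(nd)$, then three random reads trigger it with probability $1-o(1)$.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $d/L^6\to\infty$ and $t^2\ge 2ndL^3$. With at most $(1-\varepsilon)m^*$ random reads, every distance condition is triggered with probability $o(1)$. With at least $(1+\varepsilon)m^*$ random reads, Condition~\eqref{eq:sum} is triggered with probability $1-o(1)$.
\end{corollary}
\begin{IEEEproof}
Here $m^*=O(t/d)=o(t/L^6)$, and the hypotheses of Theorem~\ref{thm:lower} and of the first part of Theorem~\ref{thm:upper} hold for large $n$.
\end{IEEEproof}

\begin{remark}
For small $d$ the two bounds differ by a polylogarithmic factor. For instance, let $\C=\Sigma_2^n$, $t^2\ge 2nL^9$, and $t=o(n)$. Then the best distance condition needs between $t/L^6$ and $(4+o(1))t$ random reads, whereas three suffice for $t=o(\sqrt n)$.
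\end{remark}

\section{Theoretical Analysis of the Distance Sum}\label{sec:sum}

The first lemma is a Johnson-type bound. It is essentially the bound on $D(n,m,t,d)$ from~\cite[Theorems~2 and~4]{WYZ} without the rounding terms, and we include its short proof.

\begin{lemma}\label{lem:johnson}
Every ambiguous $m$-tuple satisfies $S\le m^2(t(1-p)-d(1-2p)^2/4)$. For $m=3$, it also satisfies $S\le 6t-d$.
\end{lemma}
\begin{IEEEproof}
Let the tuple lie in the balls around two codewords at distance $d'$, so that $d\le d'\le 2t<n$. Let $c_k$ be the number of words which differ from the first codeword at coordinate $k$. Then
$$S=\sum_k c_k(m-c_k)=\frac14\Big(nm^2-\sum_k(m-2c_k)^2\Big).$$
Over the $n-d'$ coordinates where the codewords agree, the $c_k$ sum to at most $m(t-d'/2)$, so the numbers $m-2c_k$ sum to at least $m(n-2t)$. By the Cauchy--Schwarz inequality,
$$\sum_k(m-2c_k)^2\ge \frac{m^2(n-2t)^2}{n-d'}\ge m^2(1-2p)^2(n+d),$$
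which gives the first bound. For $m=3$ we have $c_k(3-c_k)\le\min\{2,2c_k\}$, and so $S\le 2d'+6(t-d'/2)\le 6t-d$.
\end{IEEEproof}

\begin{lemma}\label{lem:weight}
Let $w$ be the number of errors in a random read. Then $\Pr[w=t-k]\le(p/(1-p))^k$ for all $k\ge0$. In particular, $\E[t-w]=O(p)$.
\end{lemma}
\begin{IEEEproof}
For $1\le i\le t$, we have $\binom n{i-1}/\binom ni=i/(n-i+1)\le p/(1-p)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Both inequalities are distance conditions by Lemma~\ref{lem:johnson}. Translate so that $\x=0^n$. Let $w_i$ be the weight of $\z_i$, and let $\bar u_i=\z_i-(w_i/n)\one$. Then
$$d_H(\z_i,\z_j)=w_i+w_j-\frac{2w_iw_j}{n}-2\ip{\bar u_i}{\bar u_j}\ge 2t(1-p)-(t-w_i)-(t-w_j)-2\ip{\bar u_i}{\bar u_j}.$$
Hence the left side of~\eqref{eq:sum} exceeds the right side by at least
$$\frac{m^2d(1-2p)^2}{4}\Big(1-\frac{m^*}{m}\Big)-m\sum_i(t-w_i)-2\sum_{i<j}\ip{\bar u_i}{\bar u_j}.$$
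The first term is $\Omega(m^2d)$. The quantity $m\sum_i(t-w_i)$ is nonnegative and has mean $O(m^2p)=o(m^2d)$. The vectors $\bar u_i$ are independent, with mean zero, covariance at most $2p\,\Id$, and $\|\bar u_i\|^2\le t$. So the summands of the last term are uncorrelated, with mean zero and variance at most $2pt$. That term has standard deviation $O(mt/\sqrt n)=o(m^2d)$, because $md\ge 2t$. The inequalities of Markov and Chebyshev give the first claim.

For $m=3$, the quantity $6t-S=2\sum_i(t-w_i)+2\sum_{i<j}\ip{\z_i}{\z_j}$ is nonnegative and has mean $O(p+\mu)=O(\mu)=o(d)$. The second claim follows from Markov's inequality.
\end{IEEEproof}

\section{Construction of an Ambiguous Twin}\label{sec:con}

\subsection{Parameters and overview}

In this section, the next one, and the appendix, we assume the hypothesis of Theorem~\ref{thm:lower} and take $n$ large. An ambiguous twin of a tuple gives one for each subtuple, so we may take $m=\lfloor\min\{(1-\varepsilon)m^*,t/L^6\}\rfloor$. Then
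\begin{equation}\label{eq:par}
md=O(t),\qquad m\le t/L^6,\qquad mp=\Omega(L^3),\qquad d\le\mu/L^3 .
\end{equation}
The construction will tolerate systematic errors which are small compared with $\tau\triangleq t\sqrt p/(mL^2)$. By~\eqref{eq:par},
\begin{equation}\label{eq:tau}
\tau\ge L\sqrt{\mu/m},\qquad \tau\ge L^4\sqrt p,\qquad d^2/n+t/m^2=O(\tau/L).
\end{equation}

Translate so that $\x=0^n$. By Lemma~\ref{lem:weight}, except with negligible probability, the weight $w_j$ of every $\z_j$ lies in $[t-L\sqrt t,\,t]$. We condition on any such weights. The reads are then independent, and $\z_j$ is uniform among the words of weight $w_j$. We construct words $\z'_1,\dots,\z'_m$, called \emph{rows}, such that
\begin{itemize}
\item[(T1)] $\z'_j$ has weight $w_j$, and has weight $\lceil d/2\rceil$ on the first $d$ coordinates;
\item[(T2)] $\ip{\z'_i}{\z'_j}=\ip{\z_i}{\z_j}$ for all $i<j$.
\end{itemize}
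Such rows form a twin which lies in $B_t(0^n)\cap B_t(1^d0^{n-d})$. An isometry of $\Sigma_2^n$ maps these two centers to two codewords at distance $d$, and the image of the twin is ambiguous.

The value $m^*$ arises as follows. The Gram matrix of the vectors $\z_j-p\one$ is close to $t(1-p)\Id$. In the twin, the first $d$ coordinates contribute about $md(1-2p)^2/4$ to this matrix in the direction $\one$. The other coordinates must supply the remainder, which we can keep positive definite as long as $m\le(1-\varepsilon)m^*$. The task is to realize the remainder exactly, with binary entries and without increasing the length.

Put $\delta=\varepsilon/300$. We divide $[n]$ into four parts.
\begin{itemize}
\item The \emph{planted part} $P=[d]$ creates the ambiguity.
\item The part $W$, of size $\lfloor\delta n\rfloor$, fixes the weights.
\item The part $Q$, of size at most $64\delta n$, makes the inner products exact.
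\item The \emph{bulk} $R$ consists of all other coordinates and makes the inner products approximately right. Since $d=o(n)$, we have $|R|\ge(1-\varepsilon/4)n$.
\end{itemize}

\subsection{The planted part and the bulk}

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item[(a)] There is a binary $m\times d$ matrix $\Pi$, with all rows of weight $\lceil d/2\rceil$, such that $\Gamma=(\Pi-pJ)(\Pi-pJ)^T$ satisfies $\|\Gamma\|\le(1-\varepsilon/2)\,t(1-p)$.
\item[(b)] Except with negligible probability, the matrix with rows $\z_j-p\one$, $j\in[m]$, has norm at most $3\sqrt t$.
\end{enumerate}
\end{lemma}

Fix such a $\Pi$ and use its rows on $P$. The matrix
$$G\triangleq\Id-\frac{\Gamma}{|R|\,p(1-p)}$$
satisfies $G\succeq(\varepsilon/4)\Id$. Write $G=C\Delta C^T$, where $C$ is lower triangular with unit diagonal and $\Delta$ is diagonal. Independently for each $k\in R$, we generate the entries $\zeta_{1k},\dots,\zeta_{mk}$ of coordinate $k$ in this order. Put
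$$\pi_{jk}=p+\sum_{a<j}C_{ja}\xi_{ak},\qquad\text{where }\xi_{ak}=\zeta_{ak}-\pi_{ak}.$$
If $\pi_{jk}\in[0,2p]$, let $\zeta_{jk}$ be a Bernoulli variable with mean $\pi_{jk}$. Otherwise put $\zeta_{jk}=\pi_{jk}$; this case will count as a failure. Let $\pi_j=(\pi_{jk})_{k\in R}$. The next lemma says that the bias of the bulk cancels the planted part.

\begin{lemma}\label{lem:bulk}
Except with negligible probability, all $\pi_{jk}$ lie in $[0,2p]$, and for all $j$ and all $i<j$,
$$\Big|\sum_{k\in R}(\zeta_{jk}-p)\Big|\le L\sqrt t,\qquad
\Big|\Gamma_{ij}+\sum_{k\in R}(\zeta_{ik}-p)(\pi_{jk}-p)\Big|\le 2\tau L^{-1/4}.$$
\end{lemma}

\subsection{The correction blocks}

Let $h_0=\lfloor 1/(2p)\rfloor$, so that $1/4<h_0p\le1/2$. Let $r$ be the least integer with $H\triangleq2^rh_0\ge 2t/L^6$. Then $2m\le H<4t/L^6$ and $2\le r\le 2L-1$. Halving $[H]$ repeatedly gives a binary tree of intervals of row indices. An interval of size $h=2^\ell h_0$ has \emph{level} $\ell$, and the leaves have level $0$. Indices above $m$ are not used.

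Put $\Lambda=\delta L^4$. For each interval $I$ of level $\ell$ and size $h$, and each $b\in\{0,\dots,\ell\}$, we reserve a \emph{block} $(I,b)$ of
$$K=\lceil\Lambda h/p\rceil$$
pairs of coordinates. The blocks are disjoint and form $Q$. Thus $|Q|\le4(r+1)^2\Lambda H/p\le64\delta n$. The block $(I,b)$ is called \emph{linear} if $b<\ell$, and \emph{exact} if $b=\ell$. In this block, put
$$\alpha_i=\begin{cases}0,& i\notin I,\\ 2^{-b}p,& \ell\ge1\text{ and $i$ is in the left half of $I$},\\ p,&\text{otherwise.}\end{cases}$$
Independently for all rows $i$ and pairs $k$, the \emph{state} of row $i$ at pair $k$ is \emph{open} with probability $\alpha_i$, is $11$ with probability $p-\alpha_i/2$, and is $00$ otherwise. An open pair will be filled with $10$ or $01$, which we record as the \emph{sign} $a_{ik}=1$ or $a_{ik}=-1$. In the other two states, $a_{ik}=0$. If $s_{ik}\in\{0,1,2\}$ is the weight of row $i$ on the pair, then the pair contributes
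\begin{equation}\label{eq:pair}
\tfrac12(s_{ik}s_{jk}+a_{ik}a_{jk})
\end{equation}
to $\ip{\z'_i}{\z'_j}$. So the signs in $(I,b)$ affect no weight, and they affect only inner products between rows of $I$.

For $i\in I$, put $\lambda_i=K\alpha_ip$. Since $h\alpha_i\ge h_0p$,
\begin{equation}\label{eq:lambda}
\lambda_i\ge\Lambda h\alpha_i\ge\Lambda/4 .
\end{equation}
The number $\sqrt{\lambda_i}$ is the scale of the error on row $i$ at this block. A hat on a vector, or on a matrix, means that its $i$-th entry, or its $i$-th row, is divided by $\sqrt{\lambda_i}$.

The \emph{route} of row $j$ is the following sequence of blocks. Go through the intervals $I\ni j$ from the root to the leaf. At each of them, visit $(I,0)$. If $I$ has level $\ell\ge1$ and $j$ lies in its right half, also visit $(I,1),\dots,(I,\ell)$ before descending. Since $m\le H/2$, all routes begin with the same two linear blocks, $\mathcal B_1=([H],0)$ and $\mathcal B_2=([H/2],0)$. Note that $\alpha_j=p$ in every block visited by $j$.

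When $j$ visits $(I,b)$, the rows $i\in I$ with $i<j$ are \emph{active}. In an exact block, the \emph{targets} are the rows of the left half of $I$ if $\ell\ge1$, and all active rows if $\ell=0$. A pair of an exact block is \emph{private} to a target $i$ if $i$ is the only target which is open there. Let $F_i$ be the set of pairs which are private to $i$ and open in row $j$. The definitions give the following facts.
\begin{itemize}
\item[(R1)] Each $i<j$ is active from the start of the route until the unique block in which it is a target. It is not open in any later block of the route.
\item[(R2)] Between consecutive blocks of a route, $\lambda_i$ changes by a bounded factor for every row $i$ which stays active.
\item[(R3)] An exact block of level $\ell\ge1$ is immediately preceded by a linear block.
\end{itemize}
The \emph{adjustable} pairs of row $j$ are its open pairs in the linear blocks of its route, together with the sets $F_i$ in the exact blocks of its route. All its other open pairs receive independent uniform signs.

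\begin{lemma}\label{lem:states}
Except with negligible probability, the following statements hold for all rows and all blocks $(I,b)$.
\begin{enumerate}
\item[(a)] Each row $i\in I$ is open in between $0.9K\alpha_i$ and $1.1K\alpha_i$ pairs of the block. The weight of each row on $Q$ is within $L\sqrt t$ of $p|Q|$.
\item[(b)] At each pair, the sum of $1/\lambda_i$ over the open rows $i$ is at most $9/(\delta L^2)$.
\item[(c)] At each visit to an exact block, $|F_i|\ge\lambda_i/4$ for every target $i$.
\item[(d)] In a linear block with $b\ge1$, the sign matrix $A_0$ of the left half of $I$ satisfies $0.9\,\Id\preceq p\hat A_0\hat A_0^T\preceq1.1\,\Id$.
\end{enumerate}
\end{lemma}

\subsection{Building one row}

Suppose that the rows before $j$ are finished and satisfy (T1) and (T2). Let $U$ and $U'$ be the matrices with rows $\z_i-p\one$ and $\z'_i-p\one$ for $i<j$. They have the same Gram matrix, so $\|U'\|=\|U\|$.

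We reveal $\z_j$ and form a \emph{draft} $g\in[0,1]^n$ of row $j$. On $P$ it is the $j$-th row of $\Pi$, and on $R$ it is $(\zeta_{jk})_k$. On $Q$ it follows the states and the uniform signs, with $(1/2,1/2)$ on every adjustable pair. Finally, on $W$ it is a uniformly random binary word of weight $\omega_j$, where the integer $\omega_j$ is chosen so that the entries of $g$ sum to $w_j$. Under the conclusions of Lemmas~\ref{lem:bulk} and~\ref{lem:states}(a),
\begin{equation}\label{eq:omega}
\omega_j=p|W|+O(d+L\sqrt t),
\end{equation}
and in particular $0\le\omega_j\le2p|W|$.

The \emph{defect} of the draft is the vector with entries $2(\ip{\z_i}{\z_j}-\ip{\z'_i}{g})$ for $i<j$. Since the weights agree, it equals $2U(\z_j-p\one)-2U'(g-p\one)$. We split it as $f^{(1)}+f^{(2)}+\nu$, where
\begin{align*}
\tfrac12f^{(1)}&=U\Big(\z_j-\frac{w_j}{n}\one\Big)-U'_R(g_R-\pi_j)-U'_{Q\setminus\mathcal B_1}(g_{Q\setminus\mathcal B_1}-p\one),\\
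\tfrac12f^{(2)}&=-U'_{\mathcal B_1}(g_{\mathcal B_1}-p\one)-U'_W\Big(g_W-\frac{\omega_j}{|W|}\one\Big),\\
\tfrac12\nu_i&=\frac{(w_i-t)(w_j-t)}{n}-\frac{(\omega_i-p|W|)(\omega_j-p|W|)}{|W|}-\Gamma_{ij}-\sum_{k\in R}(\zeta_{ik}-p)(\pi_{jk}-p).
\end{align*}
The vectors $f^{(1)}$ and $f^{(2)}$ are centered noise. We separate them so that $f^{(1)}$ does not depend on the states of row $j$ in $\mathcal B_1$. By \eqref{eq:tau}, \eqref{eq:omega}, and the conclusion of Lemma~\ref{lem:bulk},
\begin{equation}\label{eq:nu}
\|\nu\|_\infty=O\big(pL^2+d^2/n+\tau L^{-1/4}\big)=o(\tau).
\end{equation}

We now follow the route and perform one \emph{step} in each block. A step takes an \emph{input} $\varphi$ indexed by the active rows, chooses the signs $\sigma$ of the adjustable pairs in the block, and returns an \emph{output}. The first input is $f^{(1)}$. The second input is the first output plus $f^{(2)}+\nu$. Every later input is the preceding output.

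In a linear block, let $A$ be the sign matrix of the active rows on all pairs of the block. In an exact block, let $A$ be the sign matrix of the active non-target rows on the private pairs. In both cases, let $M$ be the diagonal $0/1$ matrix which marks the columns of $A$ that are adjustable for row $j$. The vectors $\sigma$ and $\bar\sigma$ below are zero on the unmarked columns.
\begin{itemize}
\item \emph{Linear step.} Put $\bar\sigma=MA^T(AMA^T)^{-1}\varphi$, or $\bar\sigma=0$ if no row is active. The step is \emph{feasible} if the inverse exists and $\|\bar\sigma\|_\infty\le1$. Choose independent signs $\sigma_k$ with means $\bar\sigma_k$. The output is
\begin{equation}\label{eq:linout}
\varphi-A\sigma=-A(\sigma-\bar\sigma).
\end{equation}
\item \emph{Exact step.} The step is \emph{feasible} if $|\varphi_i|\le|F_i|$ for every target $i$. Independently for each target $i$, choose the signs on $F_i$ uniformly subject to $\sum_{k\in F_i}a_{ik}\sigma_k=\varphi_i$. Their means are $\bar\sigma_k=a_{ik}\varphi_i/|F_i|$. If $\varphi'$ is the restriction of $\varphi$ to the non-target rows, the output is
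\begin{equation}\label{eq:exout}
\varphi'-A\sigma=\varphi'-A\bar\sigma-A(\sigma-\bar\sigma).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:correct}
The signs required by a feasible exact step exist. If the draft is binary outside the adjustable pairs and all steps are feasible, then the finished row satisfies (T1) and (T2).
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:pair}, choosing the sign of a pair $k$ lowers the defect on row $i$ by $a_{ik}\sigma_k$. Hence, from the second step on, the input is the current defect on the active rows.

Let $i$ be a target, and imagine filling all remaining adjustable pairs arbitrarily. The row becomes binary, so its defect on $i$ is an even integer. By (R1) and the definition of private pairs, this defect equals $\varphi_i-\sum_{k\in F_i}a_{ik}\sigma_k$. Thus $\varphi_i$ is an integer of the same parity as $|F_i|$, and the required signs exist. After the step, the defect on $i$ is zero, and by (R1) it stays zero. Every $i<j$ is a target once, which gives (T2). The signs do not change the weights, which gives (T1).
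\end{IEEEproof}

\section{Analysis of the Construction}\label{sec:ana}

\subsection{Concentration inequalities}

We use Freedman's inequality~\cite{Fre}, which contains Bernstein's inequality: a martingale with increments bounded by $a$ and total conditional variance at most $v$ deviates by at least $s$ with probability at most $2\exp(-s^2/(2v+2as/3))$.

A random vector $X$ is \emph{$\kappa$-subgaussian} if $\E e^{\ip\theta X}\le e^{\kappa^2\|\theta\|^2/2}$ for all $\theta$. Then $\Pr[|\ip\theta X|\ge s]\le2\exp(-s^2/(2\kappa^2\|\theta\|^2))$. A fixed linear map multiplies $\kappa$ by at most its norm. By H\"older's inequality, the parameter of a sum is at most the sum of the parameters, whatever the dependence. The next three lemmas are standard.

\begin{lemma}\label{lem:sample}
Let $X$ be a random vector with entries in $[0,1]$, each of mean at most $q$. Suppose that its entries form independent groups of size at most two, or that $X$ is uniform among the binary words of a given weight. Then $X-\E X$ is $O(1)$-subgaussian, and for an absolute constant $c>0$,
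$$\Pr\big[|\ip\theta{X-\E X}|\ge s\big]\le2\exp\Big(-c\min\Big\{\frac{s^2}{q\|\theta\|^2},\frac{s}{\|\theta\|_\infty}\Big\}\Big).$$
\end{lemma}
\begin{IEEEproof}
In the first case, apply Hoeffding's lemma and Bernstein's inequality to the groups. In the second case, the entries are negatively associated~\cite{JP}, so $\E e^{\ip\theta X}\le\prod_k\E e^{\theta_kX_k}$ whenever the entries of $\theta$ have a common sign. Splitting a general $\theta$ by sign and using the Cauchy--Schwarz inequality gives $\E e^{\ip\theta{X-\E X}}\le\prod_k(\E e^{2\theta_k(X_k-\E X_k)})^{1/2}$. The usual proofs of both bounds now apply.
\end{IEEEproof}

\begin{lemma}\label{lem:rows}
Let $Y$ have at most $h$ rows and at most $h$ columns. Suppose that its rows are adapted to a filtration, and that each is $\kappa$-subgaussian given the past. Then $\|Y\|=O(\kappa(\sqrt h+L))$, except with probability $e^{-L^2}$.
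\end{lemma}
\begin{IEEEproof}
For unit vectors $u,v$, successive conditioning shows that $u^TYv$ is $\kappa$-subgaussian. The norm is at most twice the maximum of $u^TYv$ over two $1/4$-nets, each of size at most $9^h$~\cite[Section~4.4]{Ver}. Apply the union bound.
\end{IEEEproof}

\begin{lemma}[Matrix Chernoff bound~\cite{Tro}]\label{lem:chernoff}
Let $Y=\sum_kv_kv_k^T$, where the $v_k\in\mathbb R^h$ are independent and $\|v_k\|^2\le\rho$. Suppose that $a\,\Id\preceq\E Y\preceq a'\,\Id$, and let $0<\eta\le1$. Then $Y\succeq(1-\eta)a\,\Id$ fails with probability at most $he^{-\eta^2a/(2\rho)}$, and $Y\preceq(1+\eta)a'\,\Id$ fails with probability at most $he^{-\eta^2a'/(3\rho)}$.
\end{lemma}

\subsection{The stopping rule}

All randomness is revealed row by row. The \emph{past} of row $j$ consists of the reads and the rows with index below $j$. In row $j$, we first reveal $\z_j$ together with the draft outside $W$, then the draft on $W$, and then the steps. We \emph{stop} as soon as the revealed data violate a conclusion of Lemma~\ref{lem:norms}(b), \ref{lem:bulk}, or~\ref{lem:states}, or one of the following checks fails.
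\begin{itemize}
\item[(C1)] Before row $j$: each coordinate is $1$ in at most $4mp$ earlier reads, and each coordinate outside $P$ is $1$ in at most $4mp$ earlier rows.
\item[(C2)] Before row $j$: each block of its route satisfies $p\hat A\hat A^T\preceq2\,\Id$, and also $p\hat A\hat A^T\succeq\frac12\Id$ if it is linear.
\item[(C3)] After the draft: each block of the route satisfies $\hat AM\hat A^T\preceq4\,\Id$, and also $\hat AM\hat A^T\succeq\frac14\Id$ if it is linear.
\item[(C4)] Before each step: the step is feasible.
\end{itemize}
We will show that each check is the cause of a stop with negligible probability. We never condition on the success of later checks.

It is convenient to define the noise terms after a stop as well. If row $j$ is not started, put $f^{(1)}=f^{(2)}=0$. If it is started but $g_W$ is not drawn, omit the $W$-term of $f^{(2)}$. If we stop before passing (C3), let all outputs of the row be zero. If we stop later in the row, define the remaining outputs by the right sides of \eqref{eq:linout} and~\eqref{eq:exout}, with $\sigma-\bar\sigma$ replaced by zero.

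\begin{lemma}\label{lem:noise}
Given the past, $f^{(1)}$ and $f^{(2)}$ are $O(\sqrt t)$-subgaussian. Given the past, $\z_j$, and the draft, every output $\psi$ has the property that $\hat\psi$ is $O(1)$-subgaussian. Here the hat may refer to the current block or to the next one.
\end{lemma}
\begin{IEEEproof}
If row $j$ is started, then $\|U\|=\|U'\|\le3\sqrt t$. Given the past, the pairs of the draft on $Q$ are independent, and each of their entries has mean $p$. So each of the five terms of $f^{(1)}$ and $f^{(2)}$ is a submatrix of $U$ or $U'$ applied to a centered vector as in Lemma~\ref{lem:sample}. For the $W$-term, we first condition on the rest of the draft. This proves the first claim.

In each step, $\sigma-\bar\sigma$ is $O(1)$-subgaussian given everything before the step. For an exact step, this holds because $\{k\in F_i:\sigma_k=a_{ik}\}$ is a uniform subset of a fixed size. Moreover, $\sigma-\bar\sigma=M(\sigma-\bar\sigma)$, and $\|\hat AM\|\le2$ by (C3). Hence $\hat A(\sigma-\bar\sigma)$ is $O(1)$-subgaussian. By~\eqref{eq:linout}, this proves the claim for linear steps, with a constant which does not depend on the input.

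In an exact step, Lemma~\ref{lem:states}(c) gives $\|\bar\sigma\|^2=\sum_i\varphi_i^2/|F_i|\le4\|\hat\varphi\|^2$, where the sum is over the targets. So $\hat\varphi'-\hat A\bar\sigma$ is the image of $\hat\varphi$ under a linear map of norm at most $5$, and this map is determined by the past and the draft. At a leaf the output is empty. Otherwise, by (R3), $\varphi$ is the output of a linear step. The claim follows from \eqref{eq:exout} and (R2), and the constants do not grow along the route.
\end{IEEEproof}

\subsection{The four checks}

\begin{lemma}\label{lem:c13}
The probability of stopping at (C1) or (C3) is negligible.
\end{lemma}
\begin{IEEEproof}
Given the past, a fixed coordinate of $\z_j$ is $1$ with probability at most $p$. The probability that row $j$ is finished and has a $1$ at a fixed coordinate outside $P$ is at most $2p$; on $Q$, this requires a state other than $00$. So each count in (C1) is dominated by a binomial variable with parameters $m$ and $2p$. It exceeds $4mp$ with probability $e^{-\Omega(mp)}$, which is negligible by~\eqref{eq:par}.

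Given the past, the diagonal entries of $M$ are independent Bernoulli variables with mean $p$. The columns of $\hat A$ have squared norm $O(L^{-2})$ by Lemma~\ref{lem:states}(b). By (C2) and Lemma~\ref{lem:chernoff}, each instance of (C3) fails with probability at most $2me^{-\Omega(L^2)}$.
\end{IEEEproof}

\begin{lemma}\label{lem:c4}
The probability of stopping at (C4) is negligible.
\end{lemma}
\begin{IEEEproof}
The input of an exact step is a preceding output. By Lemmas~\ref{lem:noise} and~\ref{lem:states}(c), the event $|\varphi_i|>|F_i|$ has probability $e^{-\Omega(\lambda_i)}$, which is negligible by~\eqref{eq:lambda}.

In a linear step, the inverse exists by (C3). Let $a_k$ be the column of $A$ at an adjustable pair $k$. Then
$$\bar\sigma_k=\ip{(\hat AM\hat A^T)^{-1}\hat a_k}{\hat\varphi},\qquad \|(\hat AM\hat A^T)^{-1}\hat a_k\|\le4\|\hat a_k\|=O(1/L).$$
By Lemma~\ref{lem:noise}, the preceding output contributes more than $1/3$ to $|\bar\sigma_k|$ with probability $e^{-\Omega(L^2)}$. It remains to treat $f^{(1)}$ in $\mathcal B_1$, and $f^{(2)}$ and $\nu$ in $\mathcal B_2$.

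In each of these two blocks, all $\lambda_i$ equal $Kp^2=\Theta(\mu/L^2)$, and $\|a_k\|^2\le8mp$ by (C1). Thus $\bar\sigma_k=\ip\vartheta\varphi$, where
$$\vartheta=(AMA^T)^{-1}a_k,\qquad\|\vartheta\|=O\big(L^2\sqrt{mp}/\mu\big).$$
By~\eqref{eq:nu},
$$|\ip\vartheta\nu|\le\sqrt m\,\|\vartheta\|\,\|\nu\|_\infty=o\big(\tau mL^2\sqrt p/\mu\big)=o(1).$$

Now condition on the past and on the states of row $j$ in the block under consideration. They determine $\vartheta$, and whether this block satisfies (C3). For $\mathcal B_1$, this conditioning does not change the distribution of $f^{(1)}$. For $\mathcal B_2$, it does not change the distribution of the first term of $f^{(2)}$; for the $W$-term, we condition further on the whole draft outside $W$. In all cases, each term contributes $\pm2\ip\theta{X-\E X}$ to $\bar\sigma_k$. Here $X$ is as in Lemma~\ref{lem:sample} with $q=2p$, and $\theta$ is either $U^T\vartheta$ or a restriction of $U'^T\vartheta$ to coordinates outside $P$. By (C1), the relevant columns of $U$ and $U'$ have squared norm at most $5mp$. Therefore
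$$q\|\theta\|^2=O(pt\|\vartheta\|^2)=O(L^4m/t)=O(L^{-2}),\qquad
\|\theta\|_\infty=O(\sqrt{mp}\,\|\vartheta\|)=O(L^2m/t)=O(L^{-4}).$$
By Lemma~\ref{lem:sample}, each contribution exceeds $1/10$ in absolute value with probability $e^{-\Omega(L^2)}$. A union bound over rows and pairs completes the proof.
\end{IEEEproof}

The last check concerns signs which were chosen adaptively. The point of its proof is that the inner products between these sign vectors are differences of inputs and outputs, and these are already under control.

\begin{lemma}\label{lem:c2}
The probability of stopping at (C2) is negligible.
\end{lemma}
\begin{IEEEproof}
Fix a block $(I,b)$ with $|I|=h$, other than a leaf block, where $A$ is empty. Let $j$ be a finished row which visited it. At later visits, the $j$-th row of $A$ is the vector $\sigma$ chosen by $j$. Since $\lambda_j=Kp^2$, the entry of $p\hat A\hat A^T$ in position $(j,i)$, for $i<j$, is
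\begin{equation}\label{eq:entry}
\frac{p\sum_ka_{ik}\sigma_k}{\sqrt{\lambda_i\lambda_j}}=\frac{\hat\varphi_i-\hat\psi_i}{\sqrt K},
\end{equation}
where $\varphi$ and $\psi$ are the input and output of row $j$ in this block. Hence, at every visit,
$$p\hat A\hat A^T=N_0+N+N^T,$$
where $N$ is strictly lower triangular and consists of the entries~\eqref{eq:entry}. The matrix $N_0$ is block diagonal. It consists of the diagonal entries of the visiting rows and, in a linear block with $b\ge1$, the matrix $p\hat A_0\hat A_0^T$. By Lemma~\ref{lem:states}(a) and (d), $N_0\preceq1.1\,\Id$, and $N_0\succeq0.9\,\Id$ in a linear block. So it suffices to show that $\|N\|=o(1)$ at all visits.

Collect the vectors $\hat\psi$ of all rows $j\le m$ whose routes contain the block into one matrix, padding with zeros. By Lemmas~\ref{lem:noise} and~\ref{lem:rows}, except with negligible probability, this matrix has norm $O(\sqrt h+L)$, and so do all its submatrices. The same holds for the preceding outputs, which make up $\hat\varphi$ apart from the terms $f^{(1)}$, $f^{(2)}$, and $\nu$. As $K\ge\delta L^4h$, these two matrices contribute $O((\sqrt h+L)/\sqrt K)=o(1)$ to $\|N\|$.

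The terms $f^{(1)}$, $f^{(2)}$, and $\nu$ occur only in $\mathcal B_1$ and $\mathcal B_2$. There they enter~\eqref{eq:entry} with the factor $1/(Kp)=\Theta(L^2/t)$. By Lemmas~\ref{lem:noise} and~\ref{lem:rows}, except with negligible probability, the matrices with rows $f^{(1)}$ and $f^{(2)}$ have norm $O(\sqrt t(\sqrt m+L))=O(t/L^3)$. By~\eqref{eq:nu}, the matrix formed by the vectors $\nu$ of the finished rows has norm $o(m\tau)=o(t/L^2)$. So these terms also contribute $o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:norms}--\ref{lem:states} and \ref{lem:c13}--\ref{lem:c2}, the construction stops with negligible probability, taken over the reads and its own random choices. If it does not stop, Lemma~\ref{lem:correct} gives $m$ rows satisfying (T1) and (T2), and hence an ambiguous twin. Reads without an ambiguous twin therefore always cause a stop, so they have negligible probability.
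\end{IEEEproof}

\section{Further Discussions on Conditions Beyond Distances}\label{sec:dis}

Theorem~\ref{thm:lower} concerns the information in the distances, and the reads themselves contain much more. For comparison, we record an elementary majority argument, similar in spirit to the stopping rule of~\cite{PYRW}.

\begin{lemma}\label{lem:majority}
There is a constant $c_0=c_0(p_0)$ with the following property. If $p=o(d)$ and $m\ge c_0\ln n/\ln(n/t)$, then with probability $1-o(1)$, the only codeword within distance $t$ of $m$ random reads is $\x$.
\end{lemma}
\begin{IEEEproof}
Let $\beta=(1+2p_0)/4$. Suppose that a word $\boldsymbol v$ differs from at most $\beta m$ reads at every coordinate, and that
$$\sum_id_H(\z_i,\boldsymbol v)>m\big(t-(1-2\beta)d/2\big).$$
If all reads lie in $B_t(\y)$, then
$$mt\ge\sum_id_H(\z_i,\y)\ge\sum_id_H(\z_i,\boldsymbol v)+(1-2\beta)m\,d_H(\y,\boldsymbol v).$$
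So $d_H(\y,\boldsymbol v)<d/2$, which holds for at most one codeword.

Take $\boldsymbol v=\x$. The second requirement holds with probability $1-o(1)$, by Lemma~\ref{lem:weight} and Markov's inequality. By the Chernoff bound, the first fails with probability at most $ne^{-m\,\mathrm{KL}(\beta\|p)}$, and the binary relative entropy satisfies $\mathrm{KL}(\beta\|p)=\Omega(\ln(1/p))$ for $p\le p_0$.
\end{IEEEproof}

The word $\boldsymbol v$ must be the majority word, so this condition can be checked in time $O(mn)$. For $t\sim n^a$ with $a<1$, it needs a constant number of random reads. If also $d\sim n^b$ with $0<b<2a-1$, then by Corollary~\ref{cor}, every distance condition needs at least $(4-o(1))n^{a-b}$ reads. In this range, a substantial improvement on~\cite{WYZ} is thus possible only by using more than the pairwise distances.

\begin{remark}
The proof of Theorem~\ref{thm:lower} works for any fixed error weights in $[t-L\sqrt t,t]$. In particular, it covers the model of~\cite{PRW,PYRW}, in which every read has exactly $t$ errors. In that model, for even $d$, all words of the twin are at distance exactly $t$ from both codewords.
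\end{remark}

\section{Conclusion}\label{sec:concl}

We proved a lower bound on the number of random reads needed by any sufficient condition for unique reconstruction which is based on pairwise distances. For $t/n\le p_0<1/2$, $d/\ln^6n\to\infty$, and $t^2\ge2nd\ln^3n$, the distance sum of Wang, Yaakobi, and Zhang attains this bound asymptotically. The following questions remain open.
\begin{itemize}
\item Close the polylogarithmic gap for $d=O(\ln^6n)$, starting with $\C=\Sigma_2^n$.
\item Describe the transition from three reads to $m^*$ reads when $t^2$ is within a polylogarithmic factor of $nd$.
\item Determine how many random reads are needed when a condition may use the joint statistics of every $k$ reads, for a fixed $k\ge4$.
\end{itemize}

\appendices
\section{Proofs of the Probabilistic Lemmas}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:norms}]
(a) If $d\le L^5$, any choice works, since $\|\Gamma\|\le md\le t/L$. Otherwise, choose the rows independently and uniformly among the words of weight $\lceil d/2\rceil$. By Lemmas~\ref{lem:sample} and~\ref{lem:rows}, some choice satisfies
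$$\|\Pi-pJ\|\le\Big(\frac{\lceil d/2\rceil}{d}-p\Big)\sqrt{md}+O(\sqrt m+\sqrt d+L)=(1+o(1))\Big(\frac12-p\Big)\sqrt{md}.$$
Since $m\le(1-\varepsilon)m^*$, this gives $\|\Gamma\|\le(1+o(1))(1-\varepsilon)t(1-p)$.

(b) Let $\bar u_j=\z_j-(w_j/n)\one$, and let $\bar U_j$ be the matrix with rows $\bar u_1,\dots,\bar u_j$. Let $Y$ be the strictly lower triangular matrix whose $j$-th row is $\bar U_{j-1}\bar u_j$ if $\|\bar U_{j-1}\|^2\le2t$, and is zero otherwise. Each row is $O(\sqrt t)$-subgaussian given the earlier reads. So $\|Y\|=O(\sqrt t(\sqrt m+L))=o(t)$, except with negligible probability. As $\|\bar u_j\|^2\le t$, induction on $j$ then gives $\|\bar U_j\|^2\le t+2\|Y\|\le2t$. Replacing each $w_j/n$ by $p$ changes the matrix by at most $\sqrt{mL^2t/n}\le\sqrt t$ in norm.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bulk}]
The entries of $G-\Id$ are $O(d/t)=O(1/m)$. Consider the Schur complement of a leading principal submatrix $G_0$ of $G$. Each of its entries differs from the corresponding entry of $G$ by a term $u^TG_0^{-1}v$, where $\|u\|^2,\|v\|^2=O(1/m)$ and $\|G_0^{-1}\|\le4/\varepsilon$. So every such complement is entrywise within $O(1/m)$ of the identity. When $G_0$ has order $a-1$, the first column of the complement is $(C_{ja}\Delta_{aa})_{j\ge a}$. Hence
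\begin{equation}\label{eq:chol}
\Delta_{aa}=1+O(1/m),\qquad C_{ja}=O(1/m)\quad(a<j).
\end{equation}

Fix a coordinate $k$ and drop it from the notation. The $\xi_a$ are martingale differences, bounded by $1$ and with conditional variance at most $2p$. Also $\zeta_j-p=\sum_{a\le j}C_{ja}\xi_a$. By~\eqref{eq:chol}, all $\pi_j$ and $\zeta_j$ are $O(1)$ and have mean $p$, while $\mathrm{Var}\,\pi_j=O(p/m)$ and $\mathrm{Var}\,\zeta_j=O(p)$. Freedman's inequality gives $\Pr[|\pi_j-p|>p]\le e^{-\Omega(mp)}$, which proves the first claim. The second claim follows from Bernstein's inequality over the independent coordinates.

For the third claim, let $X=(\zeta_i-p)(\pi_j-p)$. Up to a negligible term, $\E\xi_a^2$ equals $\E[\pi_a(1-\pi_a)]=p(1-p)-\mathrm{Var}\,\pi_a$. So $\E\xi_a^2=p(1-p)(\Delta_{aa}+O(1/m))$. Since $\sum_{a\le i}|C_{ia}C_{ja}|=O(1/m)$,
$$\E X=\sum_{a\le i}C_{ia}C_{ja}\E\xi_a^2=p(1-p)\big(G_{ij}+O(m^{-2})\big).$$
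By~\eqref{eq:tau}, it follows that $|R|\,\E X=-\Gamma_{ij}+O(\tau/L)$.

To bound $\E X^2$, write $\pi_j-p=X_1+C_{ji}\xi_i+X_2$, where $X_1$ collects the terms with $a<i$ and $X_2$ those with $i<a<j$. Given the entries before $i$, the mean of $(\zeta_i-p)^2$ is at most $3p$ whenever $\pi_i\in[0,2p]$. Moreover, $\E X_1^2=O(p/m)$, and the conditional mean of $X_2^2$ given the entries up to $i$ is $O(p/m)$. Therefore
$$\E X^2=O\big(p^2/m+p/m^2+p^2/m\big)=O(p^2/m).$$
Replace $X$ by zero if $\pi_i$ or $\pi_j$ lies outside $[0,2p]$. This alters $X$ only with negligible probability, changes its mean negligibly, and ensures that $|X|\le p$. The sum over $k\in R$ has variance $O(\mu/m)$. By Bernstein's inequality and~\eqref{eq:tau}, it deviates from its mean by $\tau L^{-1/4}$ or more with probability $\exp(-\Omega(L^{3/2}))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:states}]
(a) The number of open pairs is binomial with mean $K\alpha_i\ge\Lambda/4$. The weight on $Q$ is a sum of independent terms bounded by $2$, with total mean $p|Q|$ and total variance $O(t)$. Apply Bernstein's inequality to both.

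(b) The rows of $I$ use at most two values $\alpha$. For each value, at most $2h\alpha+L^2$ of these rows are open at a given pair, except with probability $e^{-\Omega(L^2)}$. By~\eqref{eq:lambda}, they contribute at most $(2+4L^2)/\Lambda$ to the sum. The total is at most $9L^2/\Lambda$.

(c) All targets have the same value $\alpha_i$, and their number is at most $h_0p/\alpha_i\le1/(2\alpha_i)$. So the pairs belong to $F_i$ independently, each with probability at least $\alpha_ip/2$. Thus $|F_i|$ is binomial with mean at least $\lambda_i/2\ge\Lambda/8$, and Bernstein's inequality applies.

(d) The rows of the left half do not visit the block, so their signs are uniform and the columns of $\sqrt p\,\hat A_0$ are independent. The sum of their outer products has mean $\Id$. Replace by zero each column of $\hat A_0$ whose squared norm exceeds $9/(\delta L^2)$. By (b), this changes the matrix only with negligible probability. By the symmetry of the signs, the mean stays diagonal, and its diagonal entries are $1-o(1)$. Lemma~\ref{lem:chernoff} with $\rho=O(L^{-2})$ and $\eta=1/20$ completes the proof.
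\end{IEEEproof}

\end{document}
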